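\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Defending SVMs Against Poisoning Attacks:\\ A Three-Point Proof of the Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support vector machine (SVM) can be protected from poisoned training data by discarding the $z$ points whose removal leaves the widest margin. Ding, Yang, and Huang showed that this problem is NP-complete and has no fully polynomial-time approximation scheme unless P$=$NP, already in the hard-margin one-class case. We give a simpler proof. It is a direct reduction from vertex cover, and its only geometric step is to average three points. The same argument excludes every constant approximation ratio. For data sanitization, we also give a short proof of their sampling theorem in doubling metrics, which avoids VC dimension and needs fewer samples.
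\end{abstract}

\section{Introduction}
\label{sec-intro}

Training data often come from sources that the learner does not control. In a \textbf{poisoning attack}, an adversary adds a few points to the data in order to move the decision boundary, and SVMs are known to be vulnerable to this \citep{BNL12}. \citet{DYH21} analyzed two responses: \textbf{(1) robust optimization}, where the outliers and the classifier are chosen together, and \textbf{(2) data sanitization}, where a method such as DBSCAN removes suspicious points before training.

Their main theorem says that the first response is intractable. Its proof, the only one of this statement that we know, adapts a reduction of \citet{Meg90} from 3-SAT. A truth assignment is encoded by a simplex, and a violated clause brings the origin slightly closer to the inliers. The loss is estimated in a triangle formed by the origin, the center of the simplex, and a clause point. A further calculation turns this into a relative gap of order $1/l$ for a formula with $l$ variables.

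An older line of work maximizes the \emph{number} of points on the correct side of a hyperplane, rather than the margin. Such problems were shown to be hard by reductions from MAX-2-SAT \citep{JP78}, feedback arc set \citep{San93}, and covering problems \citep{HSV95,AK98}. The construction closest to ours is that of \citet[Section~3.1]{GKKN21}, who build on \citet{AK95}. They represent the vertices of a graph by basis vectors, and its edges by midpoints that have the opposite label and may not be discarded. The idea of using one point per vertex and one per edge belongs to this line of work, and we do not claim it as new. What we add is an arrangement of these points from which the whole margin theorem can be read off.

\subsection{Our Contributions}

\textbf{(i).} We reprove the hardness theorem in Section~\ref{sec-hard}. In our instance, every edge of a graph corresponds to three points whose mean is one fixed unit vector. The margin therefore stays at $1$ until each of these triples has lost a point, whereas discarding a vertex cover makes it as wide as we please. \textbf{No triangle estimate and no gap calculation is needed.} Nor do we use any hardness result for halfspaces, protected points, or an intermediate problem such as feedback arc set (which \citet{Karp72} derives from vertex cover by a further reduction). The conclusion is also stronger, since it excludes every constant ratio.

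\textbf{(ii).} The second result of \citet{DYH21} is a sampling theorem, on which they base their analysis of DBSCAN. They derive it from the smoothed distance functions of \citet{HJLW18} and the uniform convergence bound of \citet{LLS01}. In Section~\ref{sec-sample}, which is independent of Section~\ref{sec-hard}, we replace both tools by a union bound.

\section{Preliminaries}
\label{sec-pre}

For a finite nonempty set $S\subset\mathbb{R}^d$, the widest margin separating $S$ from the origin has width
\[
h(S)=\max_{\|w\|\le 1}\ \min_{p\in S}\ \langle w,p\rangle .
\]
This value is $0$ if $S$ cannot be separated from the origin.

\begin{definition}[\textbf{One-class SVM with Outliers}]
\label{def-svm}
The input is a set $P\subset\mathbb{Q}^d$ of $n$ points and a positive integer $z<n$. A solution is a set $S\subset P$ of $n-z$ points, and $h_{opt}$ is the largest value of $h(S)$ over all solutions. When $h_{opt}>0$, a solution with $h(S)\ge(1-\epsilon)h_{opt}$ is a $(1-\epsilon)$-approximation. The decision version asks whether $h_{opt}^2\ge\tau$ for a given rational $\tau>0$.
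\end{definition}

\begin{remark}
As in the proof of \citet{DYH21}, the origin is not one of the $n$ points and cannot be discarded. Their notion of approximation presupposes $h_{opt}>0$, and all our instances will satisfy this condition.
\end{remark}

A \textbf{vertex cover} of a graph is a set of vertices that meets every edge. Given a graph on $l$ vertices and an integer $1\le k<l$, it is NP-complete to decide whether there is a vertex cover of size at most $k$ \citep{Karp72}. This is the only hardness result that we use.

\section{The Hardness of SVM with Outliers}
\label{sec-hard}

The first sentence of the following theorem is Theorem~1 of \citet{DYH21}.

\begin{theorem}
\label{the-hard}
One-class SVM with outliers is NP-complete, and unless P$=$NP it has no fully polynomial-time approximation scheme. In fact, unless P$=$NP, there is no $\epsilon\in(0,1)$ for which a $(1-\epsilon)$-approximation can be found in polynomial time.
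\end{theorem}

Let $G=(V,E)$ and $k$ be an instance of vertex cover with $|V|=l$. Fix an integer $R\ge2$, which will be the gap, and put $M=2lR$. Write $e_0$ and $e_v$ ($v\in V$) for the standard basis of $\mathbb{R}^{l+1}$. Our instance has $z=k$ outliers and consists of the points
\[
a_v=e_0+Me_v\quad(v\in V),\qquad\qquad b_{uv}=e_0-Me_u-Me_v\quad(uv\in E).
\]
The direction $w=e_0$ shows that every solution has width at least $1$. Label the point $a_v$ by $v$, and label $b_{uv}$ by either one of $u$ and $v$.

\begin{lemma}
\label{lem-hard}
\textbf{(i)} If $G$ has a vertex cover of size at most $k$, then $h_{opt}\ge R$.
\textbf{(ii)} If a solution $S$ has $h(S)>1$, then the labels of its $k$ discarded points form a vertex cover.
\end{lemma}

\begin{proof}
\textbf{First, let $C$ be a vertex cover,} enlarged to have exactly $k$ vertices. Discard the points $a_v$ with $v\in C$. Define $w$ by $w_0=0$, $w_v=-2$ for $v\in C$, and $w_v=1$ for $v\in V\setminus C$. Each remaining $a_v$ has $\langle w,a_v\rangle=M$. Each edge has an endpoint in $C$, so $\langle w,b_{uv}\rangle=-M(w_u+w_v)\ge M$. Since $\|w\|\le 2l$, the width is at least $M/(2l)=R$.

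\textbf{Second, suppose the labels of the discarded points miss an edge $uv$.} Then $a_u$, $a_v$, and $b_{uv}$ all belong to $S$, and
\[
\tfrac13\,(a_u+a_v+b_{uv})=e_0 .
\]
So for any $w$ with $\|w\|\le1$, one of these three points $p$ satisfies $\langle w,p\rangle\le\langle w,e_0\rangle\le1$. Hence $h(S)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-hard}]
By Lemma~\ref{lem-hard}, we have $h_{opt}\ge R$ if $G$ has a vertex cover of size at most $k$, and $h_{opt}=1$ otherwise. Taking $R=2$ and $\tau=4$ proves NP-hardness. Given $\epsilon\in(0,1)$, take $R>1/(1-\epsilon)$. If such a cover exists, any $(1-\epsilon)$-approximation has width greater than $1$, so the labels of its discarded points form one. Checking these labels thus decides vertex cover. An approximation scheme is excluded by running it with $\epsilon=1/2$.

Membership in NP is routine, and we include it for completeness. A certificate is a solution $S$ together with a vector $w$ such that $\langle w,p\rangle\ge1$ for all $p\in S$ and $\tau\|w\|^2\le1$. We may take the shortest $w$ that satisfies the linear constraints. It lies in the span of the points whose constraints are tight, because otherwise a small step toward its projection on that span would shorten it and keep it feasible. So $w=A^{\top}(AA^{\top})^{-1}\mathbf{1}$, where the rows of $A$ are tight points forming a basis of that span. By Cramer's rule, $w$ is rational and has polynomial size.
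\end{proof}

\begin{remark}
\textbf{(i)} Starting from vertex cover conceals no work, as the same proof applies directly to 3-SAT. A formula with $k$ variables is satisfiable exactly when some $k$ literals meet every clause and every pair $\{x,\bar x\}$. Take the literals as vertices, and give each clause or pair $F$ the point $b_F=e_0-M\sum_{v\in F}e_v$. The mean of $b_F$ and the points $a_v$ with $v\in F$ is again $e_0$. It remains only to replace $-2$ by $-3$ in $w$ and to set $M=3lR$.

\textbf{(ii)} Adding isolated vertices to $G$ makes the poisoned fraction $z/n$ smaller than any fixed positive constant. Also, $n=l+|E|$ does not depend on $R$, and $R$ can be written in binary. So even the ratio $2^{-n^c}$ is NP-hard to achieve, for every fixed positive integer $c$.
\end{remark}

\section{The Sampling Theorem for Data Sanitization}
\label{sec-sample}

We first recall the setting of \citet{DYH21}. The set $P$ consists of independent samples from a probability distribution $\mu$ on a compact domain $\Omega$, which has diameter $\Delta$ and lies on a manifold $\mathcal{F}$. Let $N(r)$ be the least number of balls of radius $r$ that cover $\Omega$; all balls $\mathbb{B}(c,r)$ are closed and centered in $\Omega$. The domain has \textbf{doubling dimension} $\rho$, so the part of $\Omega$ in any ball can be covered by at most $2^\rho$ balls of half the radius. Halving $\lceil\log_2(\Delta/r)\rceil$ times gives
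\begin{equation}
\label{for-cover}
N(r)\le(2\Delta/r)^{\rho}\qquad(0<r\le\Delta).
\end{equation}
A ball is \textbf{enclosed} by $\Omega$ if its intersection with $\mathcal{F}$ lies in $\Omega$.\footnote{\citet{DYH21} state this condition for the boundary sphere, and their proof takes the smaller concentric balls to be enclosed as well. Our wording makes that property explicit, and we use no other.} The value $\lambda$, assumed finite, is the supremum of $\mu(\mathbb{B}(c',r))/\mu(\mathbb{B}(c,r))$ over all $c$, $c'$, and $r>0$ such that $\mathbb{B}(c,r)$ is enclosed.

\begin{theorem}
\label{the-sample}
Let $m\in\mathbb{Z}^+$, $\epsilon,\eta\in(0,1)$, and $\delta\in(0,\Delta)$. Suppose that
\[
|P|\ \ge\ \lambda\, N\big((1-\epsilon)\delta\big)\cdot\max\Big\{2m,\ 8\ln\frac{N(\epsilon\delta/2)}{\eta}\Big\}.
\]
Then, with probability at least $1-\eta$, every enclosed ball of radius $\delta$ contains more than $m$ of the samples.
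\end{theorem}

\begin{remark}
Let $\epsilon<1/8$, let $\eta$ be a constant, and put $K=(\frac{1+\epsilon}{1-\epsilon}\frac{\Delta}{\delta})^\rho$. Theorem~2 of \citet{DYH21} reaches the same conclusion from
\[
\max\Big\{\Theta\big(\tfrac{m}{1-\epsilon}\lambda K\big),\ \tilde\Theta\big(\rho\lambda^2K^2\epsilon^{-\rho-2}\big)\Big\}
\]
samples. They estimate $N(r)$ by $O((\Delta/r)^\rho)$, suppressing the rounding factor $2^\rho$ in~(\ref{for-cover}). Under the same convention, our bound is $O\big(\lambda K(m+\rho\log\frac{\Delta}{\epsilon\delta})\big)$. It implies theirs, and it is linear rather than quadratic in $\lambda K$.
\end{remark}

The proof is a standard net argument, of the kind used by \citet{NSW08} for samples from a manifold. We need only the Chernoff bound: a binomial variable $X$ with mean $\nu$ satisfies $\Pr[X\le\nu/2]\le e^{-\nu/8}$ \citep[Theorem~4.5]{MU05}.

\begin{proof}[Proof of Theorem~\ref{the-sample}]
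Put $r=(1-\epsilon)\delta$, and let $D$ be the set of centers of the enclosed balls of radius $\delta$. Cover $\Omega$ by $N(\epsilon\delta/2)$ balls of radius $\epsilon\delta/2$. From each of them that meets $D$, choose one point of $D$, and call the chosen set $D_0$. Every $c\in D$ is within distance $\epsilon\delta$ of some $c_0\in D_0$, and then $\mathbb{B}(c,\delta)\supseteq\mathbb{B}(c_0,r)$. So it suffices to treat the balls $\mathbb{B}(c_0,r)$ with $c_0\in D_0$.

Since $N(r)$ balls of radius $r$ cover $\Omega$, one of them has measure at least $1/N(r)$. The ball $\mathbb{B}(c_0,r)$ is enclosed, so its measure is at least $1/(\lambda N(r))$. The number $X$ of samples in it therefore has mean $\nu\ge\max\{2m,\,8\ln(N(\epsilon\delta/2)/\eta)\}$, and
\[
\Pr[X\le m]\ \le\ \Pr[X\le\nu/2]\ \le\ e^{-\nu/8}\ \le\ \frac{\eta}{N(\epsilon\delta/2)} .
\]
A union bound over $D_0$ completes the proof.
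\end{proof}

\section{Discussion}

Our reduction places the difficulty of SVM with outliers in the choice of the points to discard: even on separable data, it is NP-hard to tell whether discarding $z$ points widens the margin at all. The instances have high dimension, and their margins are small compared with the norms of the points. It would be interesting to know which approximation ratios become possible when the inliers have low doubling dimension and the outliers are arbitrary.

\end{document}
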